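# How Far Can IncMine's Pruning Be Improved? A Memory Lower Bound for Stream Miners without False Positives

Claude

*Autonomous unpublished manuscript*

## Abstract

The IncMine algorithm mines itemsets over a sliding window of $W$ transactions, read in batches of $B$. It never reports a false positive. Quadrana, Bifet, and Gavaldà showed that, on a stationary window, it finds with high probability each itemset whose support exceeds the threshold by a factor $1+\varepsilon$. They also proposed a pruning schedule that they thought might be optimal.

We prove a lower bound on the number of bits that *any* algorithm with these two guarantees carries between batches, and give a pruning rule with an upper bound of the same form. Both are governed by the ratio $\varepsilon W/B$. On a family of sources with independent items, in an asymptotic regime of small supports, large batches, and polynomially small failure probability, the two bounds have the same exponent. For some parameters, the proposed schedule keeps $m^{1-o(1)}$ itemsets over $m$ items where $m^{o(1)}$ bits suffice. For others, excluding all false positives forces $m^{1-o(1)}$ bits, while $m^{o(1)}$ suffice if false positives need only be unlikely on stationary windows.

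**Keywords:** Data streams, itemset mining, sliding windows, one-sided error, lower bounds

## 1 Introduction

A stream miner spends part of its memory on itemsets that are not frequent, because it cannot yet tell them apart from those that are. The IncMine algorithm of Cheng *et al.* [4] limits this cost by pruning. It starts to follow an itemset when its relative support in a batch reaches $r\sigma$, where $\sigma$ is the support threshold and $r\le1$. It then raises the requirement as the itemset ages. Quadrana, Bifet, and Gavaldà [13] gave a range of $r$ for which this is safe in the PAC sense, and suggested a new sequence of cutpoints as possibly optimal.

This paper asks how much memory can be saved while keeping the guarantees of IncMine. We allow every algorithm, including those that use sketches or hashing and keep no list of itemsets.

The answer depends on a quantity that does not appear in the analysis of [13]. An itemset of relative support $(1+\varepsilon)\sigma$ can go uncounted for about $\varepsilon W/B$ batches and still reach $\sigma W$ occurrences. A miner therefore has $K\approx\lceil\varepsilon W/B\rceil$ chances to notice it. For failure probability $\delta$, each chance may fail with probability about $\delta^{1/K}$, so the entry cutpoint can be placed at that quantile of the batch count (Theorem 2).

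Our main result is a converse (Theorem 1). On a suitable source with independent items, a small-memory miner without false positives has to single out a frequent item within about the first $K$ batches of the window. We bound from below the number of bits that this takes.

In the asymptotic regime of Theorem 3, the two bounds determine the optimal memory exponent on these sources. If $\varepsilon W/B$ tends to a limit below 1 and the number of batches is subpolynomial in the number of items, the relaxation allowed in [13] has the right leading term. In the other cases covered, both that relaxation and the proposed sequence lose a polynomial factor on some of the sources. When $\varepsilon W/B$ is polynomially large, the optimal exponent is attained with a relaxation parameter *greater than 1*.

## 2 Background

In this section we fix the model and compare the problem with those studied earlier.

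### 2.1 The Mining Problem

There are $m$ items. An itemset is a nonempty set of items, and a *source* $D$ is a distribution over transactions. The relative support $\mathrm{rsupp}(X,D)$ is the probability that a transaction from $D$ contains $X$. The *count* of $X$ in a batch is the number of transactions of the batch that contain $X$. The window consists of the last $n=W/B$ batches, and we write $q=(1+\varepsilon)\sigma$. Throughout we assume

$$\sigma\le\tfrac14,\quad \varepsilon\le\tfrac12,\quad \delta\le\tfrac1{64},\quad n\ge8,\quad \sigma B\ge\ln n,\quad \varepsilon^2\sigma W\ge3\ln(n/\delta).\tag{1}$$

The last two conditions follow from the hypotheses of [13, Theorem 1].

A *miner* has a state $M_t$, taken from a prefix-free set of nonempty binary strings. It computes $M_t$ and an output family $O_t$ from $M_{t-1}$, batch $t$, the time $t$, and a read-only random string $R$. An itemset is *reported* if it is contained in a member of $O_t$. This is the usual reading of an output made of closed itemsets. We consider two properties.

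- The miner is **sound** if, for every stream, every $R$, and every $t\ge n$, each reported itemset occurs in at least $\sigma W$ transactions of the window.
- The miner is **complete** if, whenever the transactions are independent and those in the window share a source $D$, each $X$ with $\mathrm{rsupp}(X,D)\ge q$ is reported with probability at least $1-\delta$.

For a stream drawn independently from $D$, the memory of the miner is

$$\mathrm{mem}(D)=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E|M_t|.$$

Working space used within a batch is not charged, in either the lower or the upper bounds. Thus $\mathrm{mem}$ corresponds to the data structure size measured in [13, Table 1], the part of the memory that grows quickly there as $\sigma$ decreases.

### 2.2 Earlier Methods and Bounds

*Pruning methods.* Yu *et al.* [15] used Chernoff bounds to prune itemsets at the price of false negatives. Sticky Sampling [10] and Sample-and-Hold [5] rely on a frequent item having many chances to obtain a counter. In distributed estimation, Amiraz *et al.* [1] showed that having more machines permits a higher local threshold and less communication. Our upper bound combines these ideas with the cutpoints of [13].

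*Worst-case lower bounds.* Liberty *et al.* [9] bound the size of itemset frequency sketches, and Feng *et al.* [6] give tight bounds for heavy hitters in sliding windows. These results require accuracy on arbitrary inputs. They do not measure what pruning can save on a stationary source.

*Stochastic lower bounds.* Shamir [14] and Braverman *et al.* [3] study the search for a biased coordinate under information constraints. For constant $\sigma$ and $\delta$, such bounds say that finding one item of support $q$ among $m$ items of nearby support $p$ takes on the order of $m/(W(q-p)^2)$ bits. Garg *et al.* [7] treat general planted structures. Pensia *et al.* [12] treat other testing problems, including a batched model like ours. We take from this line of work the truncation of likelihood ratios and the summation of information over independent coordinates.

These stochastic bounds are the closest to ours, but they hold for algorithms with two-sided error. Theorem 3 shows that such algorithms can use far less memory than sound ones on our sources, so no bound valid for them can give our result. We add two ingredients. The first is an argument that uses soundness to shorten the available time from $n$ batches to about $K$. The second is an information inequality that preserves the coefficient of $\ln(1/\delta)$, on which the memory exponent depends.

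## 3 IncMine and a Modified Pruning Rule

### 3.1 The cutpoints of IncMine

IncMine uses a sequence $r(1),\dots,r(n)$, where $r(k)\sigma$ is the relative support required over $k$ batches. We need only one fact about it: its list contains the closed itemsets whose count in the newest batch reaches $r(1)\sigma B$.

Theorem 1 of [13] requires $r(1)\le1-\sqrt{2\ln(n/\delta)/(\sigma B)}$. The sequence proposed in the appendix of [13] solves to $r(k)=1+\varepsilon_0-\varepsilon_0\sqrt{n/k}$. Here $\varepsilon_0\le\varepsilon$ is a tolerance satisfying $\varepsilon_0^2\sigma W\ge2(1+\varepsilon_0)\ln(n/\delta)$. With either choice,

$$r(1)\,\sigma B\le qB-\sqrt{2\sigma B\ln(n/\delta)}.\tag{2}$$

### 3.2 The modified rule

Let $U$ be uniform on $(0,1)$; it serves only to break ties. For $u>0$ and $p<q$, define $\theta(u)$, $\beta_p(u)$, and $d_p$ by

$$\Pr[\mathrm{Bin}(B,q)+U\le\theta(u)]=e^{-u},\qquad \beta_p(u)=\Pr[\mathrm{Bin}(B,p)+U>\theta(u)],\qquad d_p=\frac{B(q-p)^2}{q}.$$

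In a single batch, the cutpoint $\theta(u)$ misses an itemset of support $q$ with probability $e^{-u}$, and admits one of support $p$ with probability $\beta_p(u)$. Set

$$K'=1+\left\lfloor\frac{\varepsilon\sigma W-\sqrt{2qW\ln(3/\delta)}}{qB}\right\rfloor,\qquad u'=\frac{\ln(3/\delta)}{K'},\qquad \ell=\ln\frac{3n}{\delta}.$$

By (1), $1\le K'\le n$. The modified miner stores *records* $(X,k,y,y')$. Here $y$ is the count of $X$ in the batch that created the record, and $y'$ is its total count in the $k$ batches since. Each new batch is processed in three steps.

1. **Prune.** In every record, increase $k$ by one and update $y'$. Delete the record if $k=n$ or $y'<qBk-\sqrt{2qBk\ell}$.
2. **Admit.** Draw a fresh $U$. For each itemset $X$ whose count $y$ satisfies $y+U>\theta(u')$, create the record $(X,0,y,0)$, even if $X$ has other records.
3. **Report.** Output every $X$ that has a record with $y+y'\ge\sigma W$.

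Step 1 has the square-root shape proposed in [13]. The essential change is the cutpoint in Step 2.

## 4 Analysis

We begin with the lower bound. For a set $A$ of items, let $D_{A,p}$ be the source in which each item of $A$ appears independently with probability $p$ and no other item appears. Let

$$K=\left\lceil\frac{\varepsilon\sigma W+1}{qB}\right\rceil .$$

**Theorem 1** *Assume (1). Let $q/2\le p<q$, $0<\gamma\le1/2$, and $u=\frac{1-\gamma}{K}\ln\frac1{8\delta}$. For every sound and complete miner on $m$ items there is a set $A$ such that*

$$\mathrm{mem}(D_{A,p})\ \ge\ 10^{-4}\,\gamma^2\,m\,\min\left\{1,\ \frac{\max\{1,u\}\,\beta_p(u)}{d_p}\right\}.$$

If $p<\sigma$, these sources have no frequent itemsets at all. The bound is then the price of being ready for one. It takes a simple form when a single batch carries little information.

**Corollary 1** *Assume (1), $q/2\le p<q$, $\varepsilon W\ge B$, and $d_p\le1/\ln n$. For an absolute constant $c>0$, every sound and complete miner has a set $A$ with*

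$$\mathrm{mem}(D_{A,p})\ \ge\ c\,m\,\min\left\{1,\ \frac{q\ln(1/\delta)}{\varepsilon W(q-p)^2}\right\}.$$

Until it saturates at order $m$, this is a factor $1/\varepsilon$ above the two-sided bound quoted in Section 2.2. It applies in particular to algorithms that read one transaction at a time.

The upper bound holds for every source and for itemsets of every size.

**Theorem 2** *Assume (1). The miner of Section 3.2 is sound and complete. It keeps at most $n$ records for each itemset $X$, of $O(|X|\log m+\log W)$ bits each. On a stream drawn independently from a source with $\mathrm{rsupp}(X,D)=p<q$, the expected number of records for $X$ at any time is at most*

$$\beta_p(u')\left(2+\frac{8\ell}{d_p}\right).$$

The two theorems evaluate $\beta_p$ at somewhat different points. To compare them, fix $a,s>0$ and $h\ge0$, and let $m\to\infty$. Let the other parameters depend on $m$, satisfy (1), and obey

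$$\sigma\to0,\quad W\le m^{O(1)},\quad \delta=m^{-s},\quad n=m^{h+o(1)},\quad \frac{\sigma B}{\ln m}\to\infty,\quad \frac{\varepsilon^2\sigma B}{\ln m}\to0.\tag{3}$$

Take $p=\sigma-a\sqrt{2\sigma\ln m/B}$. We consider two cases.

- **Few chances:** $\varepsilon n$ tends to a finite limit $\rho$ that is not a positive integer, and $\varepsilon^2\sigma W/\ln m\to\infty$. Put $z=-\sqrt{s/(\lfloor\rho\rfloor+1)}$.
- **Many chances:** $\varepsilon n\to\infty$ and $\varepsilon n=m^{h_0+o(1)}$ for a constant $h_0\ge0$. Put $z=\sqrt{h_0}$.

Write $x_+=\max\{x,0\}$ and $F(x)=\left(1-(x_+)^2\right)_+$.

**Theorem 3** *Under (1) and (3), the following hold in either case.*

1. *Every sound and complete miner has $\max_A\mathrm{mem}(D_{A,p})\ge m^{F(a+z)-o(1)}$. The miner of Section 3.2 has $\max_A\mathrm{mem}(D_{A,p})\le m^{F(a+z)+o(1)}$.*
2. *Let $A$ contain all items. On $D_{A,p}$, IncMine with any first cutpoint satisfying (2) keeps at least $m^{1-((a-\sqrt{s+h})_+)^2-o(1)}$ closed itemsets in expectation.*
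3. *Suppose $\varepsilon^2\sigma W/\ln m\to\infty$. Replace soundness by the requirement that, on a stationary window, each itemset of relative support at most $(1-\varepsilon)\sigma$ is reported with probability at most $\delta$. Then some complete miner meeting this requirement has $\max_A\mathrm{mem}(D_{A,p})\le m^{F(a+\sqrt h)+o(1)}$.*

The entry cutpoint that attains the optimum in part 1 can be read as a relaxation parameter $r=\theta(u')/(\sigma B)$. The table gives it up to a factor $1+o(1)$ in the square root.

| Setting | Relaxation parameter |
|---|---|
| Largest allowed by [13, Theorem 1] | $1-\sqrt{2\ln(n/\delta)/(\sigma B)}$ |
| Few chances | $1-\sqrt{2\ln(1/\delta)/(K\sigma B)}$ |
| Many chances, $h_0>0$ | $1+\sqrt{2\ln(\varepsilon n)/(\sigma B)}$ |

When $K=1$ and $h=0$, the first two rows agree, including the constant 2. In the last row the correction has the opposite sign. There the miner can afford to wait for a batch in which a frequent itemset is unusually frequent.

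The proofs are in the Appendix. The idea behind Theorem 1 is that a sound miner may rely only on occurrences that its sequence of states certifies. Certifying even one occurrence of an item reveals that the item belongs to $A$, so a small memory certifies very few items per batch. Yet an item of support $q$ must be certified early in the window, or it cannot reach $\sigma W$. The early states therefore already distinguish support $q$ from support $p$.

## 5 Examples

In the first two examples $\sigma=1/\ln m$, and integer parameters are rounded.

**The proposed sequence is far from optimal.** Take $n=\sqrt m$, $\sigma B=\ln^2m$, $\delta=1/m$, and $a=1/2$. Let $\varepsilon=\sqrt{3\ln(n/\delta)/(\sigma W)}$, exactly as in [13, Theorem 1]. Then $h_0=1/4$ and $z=1/2$. With either schedule of Section 3.1, IncMine keeps at least $m^{1-o(1)}$ closed itemsets in expectation. The modified miner is sound and complete for the same parameters and uses $m^{o(1)}$ bits on the same source.

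**Soundness can be expensive.** Take $n=m$, $\sigma B=m^{3/2}$, $\varepsilon=1/(2m)$, $\delta=m^{-1/4}$, and $a=1/2$. Then $\rho=1/2$ and $z=-1/2$. Every sound and complete miner needs $m^{1-o(1)}$ bits on some $D_{A,p}$. The two-sided PAC guarantee alone can be met with $m^{o(1)}$ bits on all of them.

**Moderate parameters.** Take $\sigma=0.1$, $B=500$, and $n=100$, values that occur in the experiments of [13], with $\delta=0.01$ and $\varepsilon=0.075$. The theorem of [13] allows $r\approx0.39$, so a count of 20 admits an itemset. Our rule has $K'=3$ and a cutpoint near 47. An itemset of support $0.05$ passes the former cutpoint with probability about $0.87$ per batch, and the latter with probability below $0.001$.

## 6 Conclusions

For miners without false positives, the memory spent on the infrequent items of our sources is governed by the number of batches that may be forfeited. In the regime of Theorem 3, a list of itemsets with the right entry cutpoint attains the best exponent available to any data structure.

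Our hard sources use independent items, so the lower bound is at most linear in $m$. Whether overlapping itemsets force a larger bound of this kind remains open. The proof also uses soundness for every random string. We do not determine the memory needed when false positives are allowed with small probability on each fixed stream.

## References

[1] C. Amiraz, R. Krauthgamer, B. Nadler. Distributed Sparse Normal Means Estimation with Sublinear Communication. arXiv:2102.03060.

[2] S. Boucheron, G. Lugosi, P. Massart. Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press, 2013.

[3] M. Braverman, A. Garg, T. Ma, H.L. Nguyen, D.P. Woodruff. Communication Lower Bounds for Statistical Estimation Problems via a Distributed Data Processing Inequality. STOC, 2016.

[4] J. Cheng, Y. Ke, W. Ng. Maintaining frequent closed itemsets over a sliding window. J. Intell. Inf. Syst. 31(3): 191-215 (2008).

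[5] C. Estan, G. Varghese. New Directions in Traffic Measurement and Accounting. SIGCOMM, 2002.

[6] S. Feng, W. Swartworth, D.P. Woodruff. Tight Bounds for Heavy-Hitters and Moment Estimation in the Sliding Window Model. arXiv:2504.21175.

[7] S. Garg, J. Hastings, C. Pabbaraju, V. Sharan. A Unified Approach to Memory-Sample Tradeoffs for Detecting Planted Structures. arXiv:2603.00770.

[8] R. Kaas, J.M. Buhrman. Mean, median and mode in binomial distributions. Statistica Neerlandica 34(1): 13-18 (1980).

[9] E. Liberty, M. Mitzenmacher, J. Thaler, J. Ullman. Space Lower Bounds for Itemset Frequency Sketches. PODS, 2016.

[10] G.S. Manku, R. Motwani. Approximate Frequency Counts over Data Streams. VLDB, 2002.

[11] A. Maurer. Concentration inequalities for functions of independent variables. Random Structures & Algorithms 29(2): 121-138 (2006).

[12] A. Pensia, D. Gupta, K.A. Verchand, V. Sharan, A. Vedantam. Memory-Sample Tradeoffs in High-Dimensional Statistics. arXiv:2612.42591.

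[13] M. Quadrana, A. Bifet, R. Gavaldà. An Efficient Closed Frequent Itemset Miner for the MOA Stream Mining System. Version of November 15th, 2013.

[14] O. Shamir. Fundamental Limits of Online and Distributed Algorithms for Statistical Learning and Estimation. NIPS, 2014.

[15] J.X. Yu, Z. Chong, H. Lu, A. Zhou. False Positive or False Negative: Mining Frequent Itemsets from High Speed Transactional Data Streams. VLDB, 2004.

## Appendix A: Proof of Theorem 1

We use two groups of standard facts. The first consists of the Chernoff bounds and the bound on the binomial median in [8].

**Lemma 1** *Let $Y$ be binomial with mean $\bar y$.*

1. *For $x\ge0$, $\Pr[Y\le\bar y-x]\le\exp(-x^2/(2\bar y))$.*
2. *For $y>\bar y$, $\Pr[Y\ge y]\le\exp(-(y-\bar y)^2/(2y))$ and $\Pr[Y\ge y]\le(e\bar y/y)^y$.*
3. *$\Pr[Y<\bar y+1]\ge1/2$.*

The second consists of the variational inequality for relative entropy and the symmetrized modified logarithmic Sobolev inequality [2, Chapters 4 and 6].

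**Lemma 2** *On finite probability spaces:*

1. *$\mathbb E_{P'}f\le\mathrm{KL}(P'\|P)+\ln\mathbb E_Pe^f$.*
2. *Let $f$ be a function of independent variables, and let $f^{(i)}$ be its value when the $i$-th variable is replaced by an independent copy. Then*
$$\mathbb E[fe^f]-\mathbb E[e^f]\ln\mathbb E[e^f]\le\mathbb E\Big[e^f\sum_i\big((f-f^{(i)})_+\big)^2\Big].$$

Let $P=\mathrm{Bin}(B,p)$, $Q=\mathrm{Bin}(B,q)$, and $L(y)=Q(y)/P(y)$. Abbreviate $\alpha=1-e^{-u}$, $\beta=\beta_p(u)$, and $d=d_p$. Since $L$ is increasing, the Neyman–Pearson lemma says that any randomized test accepting with probability $\alpha$ under $Q$ accepts with probability at least $\beta$ under $P$.

The next lemma is our information inequality. Its proof uses the entropy method for self-bounding functions, as in [2, 11].

**Lemma 3** *Suppose $q/2\le p<q\le1/2$ and $\alpha\ge e^{-4qB}$. There is a positive function $g$ on $\{0,\dots,B\}$ with $\mathbb E_Pg=1$ and $e^{-u}g\le L$ that has the following property. For every distribution $P'$ on $\{0,\dots,B\}$, the number $x=\mathbb E_{P'}g$ satisfies*

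$$x-1-\ln x\le\Lambda\,\mathrm{KL}(P'\|P),\qquad\text{where }\Lambda=768\,d\,\alpha/\beta.$$

*Proof.* The function $\tau\mapsto\mathbb E_P\min(L,\tau)$ is continuous and increases strictly from 0 until it reaches 1. Choose $\tau$ at which it equals $1-\alpha$. Put $g=\min(L,\tau)/(1-\alpha)$ and $G=\max g=\tau/(1-\alpha)\ge1$.

*The height of $g$.* We claim that $G\le\alpha/\beta$. Let $\tau_0=\alpha(1-\alpha)/\beta$ and $\zeta=Q(L>\tau_0)$, so that

$$\mathbb E_P\min(L,\tau_0)=1-\zeta+\tau_0P(L>\tau_0).$$

If $\zeta\le\alpha$, this is at least $1-\alpha$. Otherwise, Neyman–Pearson applied to the test $(\alpha/\zeta)\mathbf 1_{L>\tau_0}$ gives $P(L>\tau_0)\ge\zeta\beta/\alpha$. The expression is then at least $1-\zeta\alpha\ge1-\alpha$. Hence $\tau\le\tau_0$, which is the claim.

*The increments of $g$.* We have $L(y+1)/L(y)=1+\omega$, where

$$\omega=\frac{q-p}{p(1-q)}\le\frac{4(q-p)}q.$$

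Thus $1\le g(y+1)/g(y)\le1+\omega$. Let $y_0$ be the least $y$ with $L(y)\ge\tau$, so that $g$ is constant from $y_0$ on. Since $\alpha=\mathbb E_P(L-\tau)_+\le Q(Y\ge y_0)$ and $(e/6)^6<e^{-4}$, Lemma 1(2) gives $y_0<6qB$.

View $Y\sim P$ as a sum of $B$ independent bits. For an increasing function $f$, resampling one bit at a time gives the sums of expected squared decreases and increases

$$V^+=(1-p)\,Y\,(f(Y)-f(Y-1))^2,\qquad V^-=p\,(B-Y)\,(f(Y+1)-f(Y))^2.$$

Put $v=96d$, so that $v\ge6qB\omega^2$. For $f=\ln g$ we obtain $V^\pm\le v$. For $f=g$ we obtain $V^\pm\le vg^2\le vGg$. Lemma 2(2), applied to $tf$, involves $t^2V^+$ when $t>0$ and $t^2V^-$ when $t<0$.

*A bound on $\sqrt x$.* Let $\kappa=\mathrm{KL}(P'\|P)$ and $\psi(t)=\ln\mathbb E_Pe^{tg}$. We show that, for both $b=G$ and $b=vG$,

$$\psi(t)\le\frac t{1-bt}\quad\text{for all real }t<1/b.\tag{4}$$

For $b=G$, convexity and $0\le g\le G$ give $\psi(t)\le(e^{tG}-1)/G\le t/(1-Gt)$.

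For $b=vG$, Lemma 2(2) gives $t\psi'-\psi\le bt^2\psi'$. So $\psi(t)/t-b\psi(t)$ is nonincreasing. Its limit at 0 is 1, and (4) follows for both signs of $t$.

By Lemma 2(1), $\kappa\ge tx-\psi(t)$. Taking $t=(1-x^{-1/2})/b$ yields

$$(\sqrt x-1)^2\le G\kappa\qquad\text{and}\qquad(\sqrt x-1)^2\le vG\kappa.\tag{5}$$

*A bound on $\ln x$.* Let $\chi(t)=\ln\mathbb E_Pg^t$. Lemma 2(2) gives $t\chi'-\chi\le vt^2$, and hence $\chi(t)\le t\,\mathbb E_P\ln g+vt^2$ for all real $t$. As $\chi(1)=0$, we have $-\mathbb E_P\ln g\le v$. Jensen's inequality and Lemma 2(1) now give

$$-\ln x\le\mathbb E_{P'}[-\ln g]\le\inf_{t>0}\frac{\kappa+\chi(-t)}t\le v+2\sqrt{v\kappa}.\tag{6}$$

*Conclusion.* Suppose $x\ge1/4$. Using $-\ln\sqrt x\le x^{-1/2}-1$ and (5),

$$x-1-\ln x\le(1+2x^{-1/2})(\sqrt x-1)^2\le5vG\kappa.$$

Suppose instead $x<1/4$. Then (5) gives $G\kappa\ge1/4$ and $vG\kappa\ge1/4$. By (6),

$$x-1-\ln x\le v+2\sqrt{vG\kappa}\le8vG\kappa.$$

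In both cases the lemma follows, since $8vG\le\Lambda$. ∎

**Setup.** We now prove the theorem. Let $\lambda=\ln(1/(8\delta))>2$ and $N=\lfloor(1+\gamma)K\rfloor$. By (1), $qB\ge1$ and $K\le n/3+2$, so $N\le n/2+3<n$. Also $Nu\le(1-\gamma^2)\lambda$. Finally $u\ge1/n$, so $\alpha\ge1/(2n)\ge e^{-4qB}$ and Lemma 3 applies.

Choose $A$ uniformly among all subsets of the items, and draw the stream from $D_{A,p}$. Unsubscripted expectations refer to this experiment. Fix any time and renumber it as time 0. Put

$$S=\frac1{N+1}\sum_{i=0}^N\mathbb E|M_i|.$$

It suffices to prove the stated bound for $S$, since averaging over time then gives it for $\mathrm{mem}(D_{A,p})$ for one of the finitely many $A$. We may assume $S\le\gamma^2m/576$, as otherwise we are done.

Let $Y_{ij}$ be the count of item $j$ in batch $i$, and let $Z_i=(A,R,M_0,\dots,M_i)$. We use three measures.

- Under $\mu$, an item $J$ is uniform, and the experiment above is conditioned on $J\in A$. Thus $\mathbb E_\mu f_J=\frac2m\mathbb E\sum_{j\in A}f_j$ for any random variables $f_j$.
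- The measure $\mu'$ has density $\prod_{i=1}^NL(Y_{iJ})$ with respect to $\mu$. Under it, the support of $J$ rises to $q$ in batches $1,\dots,N$.
- The measure $\nu$ has density $\prod_{i=1}^Ng(Y_{iJ})$ with respect to $\mu$. By Lemma 3, it is a probability measure and $\nu\le e^{Nu}\mu'$.

Define the *certified count* $c_{ij}$ as the least count of $j$ among all possible batches that take $M_{i-1}$ to $M_i$ at time $i$ with random string $R$. It is a function of $(R,M_{i-1},M_i)$, and $c_{ij}\le Y_{ij}$. Consider the event

$$\mathcal E=\Big\{\sum_{i=1}^Nc_{iJ}\le(N-K)qB\Big\}.$$

**Step 1: $\mu'(\mathcal E)\le2\delta$.** Continue the stream up to batch $n$, with $J$ still at support $q$. The count of $J$ in batches $N+1,\dots,n$ is independent of $\mathcal E$. By Lemma 1(3), it is less than $(n-N)qB+1$ with probability at least $1/2$.

Suppose that this happens together with $\mathcal E$. Replace each batch $i\in\{1,\dots,N\}$ by one that attains $c_{iJ}$. All states are unchanged, and so is the output at time $n$. In the altered window, the count of $J$ is less than

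$$(n-K)qB+1\le qW-\varepsilon\sigma W=\sigma W.$$

By soundness, $\{J\}$ is not reported on the altered stream, and hence not on the original one. Completeness gives $\mu'(\mathcal E)/2\le\delta$.

**Step 2: $\mu(\mathcal E)\ge1/2$.** The set $T_i=\{j:c_{ij}>0\}$ is contained in $A$ and is determined by $(R,M_{i-1},M_i)$. Given this triple, the entropy of $A$ is therefore at most $m-\mathbb E|T_i|$ bits. Given $R$ alone it is $m$ bits. The entropy of a prefix-free string is at most its expected length, so

$$\mathbb E|T_i|\le\mathbb E|M_{i-1}|+\mathbb E|M_i|.$$

Summing over $i$ and using $N+1\le2N$,

$$\sum_{i=1}^N\mu(c_{iJ}>0)=\frac2m\sum_{i=1}^N\mathbb E|T_i|\le\frac{8NS}m.\tag{7}$$

If $N=K$, then $N<1/\gamma$, and (7) gives $\mu(\mathcal E^c)\le8S/(\gamma m)\le1/2$.

If $N>K$, then $N-K=\lfloor\gamma K\rfloor\ge\gamma K/2\ge\gamma N/3$. We also have $\mathbb E_\mu Y_{iJ}^2\le2(qB)^2$. By Cauchy–Schwarz and (7),

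$$\mathbb E_\mu\sum_ic_{iJ}\le\Big(\sum_i\mathbb E_\mu Y_{iJ}^2\Big)^{1/2}\Big(\sum_i\mu(c_{iJ}>0)\Big)^{1/2}\le4qBN\sqrt{S/m}.$$

Markov's inequality gives $\mu(\mathcal E^c)\le(12/\gamma)\sqrt{S/m}\le1/2$.

**Step 3: the early states distinguish $\mu$ from $\nu$.** Let $\Delta$ be the relative entropy of the law of $(J,Z_N)$ under $\mu$ with respect to its law under $\nu$. The event $\mathcal E$ is determined by $(J,Z_N)$. By Step 1,

$$\nu(\mathcal E)\le2\delta e^{Nu}\le\tfrac14e^{-\gamma^2\lambda}.$$

Data processing and Step 2 give

$$\Delta\ge\mu(\mathcal E)\ln\frac1{\nu(\mathcal E)}-\ln2\ge\frac{\gamma^2\lambda}2\ge\frac{\gamma^2Nu}2.\tag{8}$$

**Step 4: distinguishing them takes memory.** For $j\in A$, let $P_{ij}$ be the conditional law of $Y_{ij}$ given $Z_i$, and put $x_{ij}=\mathbb E_{P_{ij}}g$. Given $(J,Z_{i-1})$, the probability of $M_i$ under $\nu$ is $x_{iJ}$ times its probability under $\mu$. Moreover $\mathbb E_\mu x_{iJ}=1$. The chain rule and Lemma 3 give

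$$\Delta=\sum_{i=1}^N\mathbb E_\mu[x_{iJ}-1-\ln x_{iJ}]\le\frac{2\Lambda}m\sum_{i=1}^N\mathbb E\sum_{j\in A}\mathrm{KL}(P_{ij}\|P).$$

Given $Z_{i-1}$, the counts $Y_{ij}$ for $j\in A$ are independent with law $P$. The conditional expectation of the inner sum is thus the sum of their mutual informations with $M_i$. By independence, this is at most the conditional entropy of $M_i$. Hence

$$\Delta\le\frac{2\Lambda}m\sum_{i=1}^N\mathbb E|M_i|\le\frac{4\Lambda NS}m.$$

Comparing with (8),

$$S\ge\frac{\gamma^2mu}{8\Lambda}=\frac{\gamma^2m}{6144}\cdot\frac u\alpha\cdot\frac\beta d.$$

Since $\alpha\le\min\{1,u\}$, we have $u/\alpha\ge\max\{1,u\}$. This proves Theorem 1. ∎

**Proof of Corollary 1.** Take $\gamma=1/2$ and $\eta=\ln n>2$. Write the likelihood ratio of a single transaction as $1+\xi$. When the item has support $p$,

$$\mathbb E\xi=0,\qquad\mathbb E\xi^2\le\frac{4d}B,\qquad|\xi|\le\frac{2(q-p)}q=2\sqrt{\frac d{qB}}\le\frac2\eta.$$

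Hence $(1+\xi)^\eta\le e^{\eta\xi}\le1+\eta\xi+2\eta^2\xi^2$, and $\mathbb E_PL^\eta\le e^{8\eta^2d}\le e^{8\eta}$. Hölder's inequality gives $\alpha\le e^8\beta^{1-1/\eta}$. As $\alpha\ge1/(2n)$, it follows that

$$\beta\ge e^{-16}\alpha^{1+1/(\eta-1)}\ge e^{-19}\alpha.$$

Now substitute in Theorem 1, using $\max\{1,u\}\,\alpha\ge u/2$, $u\ge\ln(1/\delta)/(4K)$, and $K\le\varepsilon n+2\le3\varepsilon n$. ∎

## Appendix B: Proof of Theorem 2

A record counts occurrences in at most the last $n$ batches, so the miner is sound. At most one record per itemset is created in each batch, which gives the bound of $n$ records. The bound on their size is immediate.

For completeness, let $X$ have support at least $q$ throughout a window whose batches are numbered $1,\dots,n$. The probability that none of the first $K'$ batches creates a record for $X$ is at most $e^{-u'K'}=\delta/3$.

Condition on batch $i\le K'$ being the first in the window to create one. Later batches are independent of this event. By Lemma 1(1) and a union bound, the record is deleted by time $n$ with probability at most $ne^{-\ell}=\delta/3$.

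Conditioning on admission makes the count in batch $i$ stochastically larger. The total count in batches $i,\dots,n$ therefore dominates $\mathrm{Bin}((n-K'+1)B,q)$. By the definition of $K'$, the mean of this variable lies between $\sigma W+\sqrt{2qW\ln(3/\delta)}$ and $qW$. By Lemma 1(1), the total is below $\sigma W$ with probability at most $\delta/3$. The three failure probabilities add up to at most $\delta$.

Finally, let $X$ have support $p<q$. Each batch creates a record for $X$ with probability $\beta_p(u')$. At an age $k\ge8\ell/d_p$, the pruning cutpoint is at least $kB(p+q)/2$. By Lemma 1(2), a record meets it with probability at most

$$e^{-kd_p/8}\le e^{-\ell}\le1/n.$$

There are at most $1+8\ell/d_p$ smaller ages. Summing over $k=0,\dots,n-1$ gives the bound. ∎

## Appendix C: Proof of Theorem 3

Put $w=\sqrt{2\sigma B\ln m}$. By (3), we have $\varepsilon\to0$, $w=o(\sigma B)$, and $\varepsilon\sigma B=o(w)$. Thus $(q-p)B=(a+o(1))w$ and $d_p=\Theta(\ln m)$, and $p\ge q/2$ for large $m$.

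Let $Y\sim\mathrm{Bin}(B,\pi)$ with $\pi\in\{p,q\}$. For each fixed real $x$,

$$\Pr[\pm(Y-\pi B)\ge(x+o(1))w]=m^{-(x_+)^2+o(1)}.\tag{9}$$

The upper bound in (9) follows from Lemma 1. For the lower bound, Stirling's formula gives $\Pr[Y=y]=(\sigma B)^{-1/2}m^{-x^2+o(1)}$ at integers $y=\pi B\pm xw$, uniformly for bounded $x$. Sum this over $\lceil\sqrt{\sigma B}\,\rceil=o(w)$ consecutive values.

**The cutpoint.** Take $\gamma=1/\ln m$ in Theorem 1, and let $\tilde u$ be either $u$ or $u'$.

With few chances, $K=K'=\lfloor\rho\rfloor+1$ for large $m$. Hence $e^{-\tilde u}=m^{-s/K+o(1)}$.

With many chances, (1) and $\varepsilon\to0$ give $\sqrt{2qW\ln(3/\delta)}\le0.9\,\varepsilon\sigma W$ for large $m$. So both $K$ and $K'$ are $\Theta(\varepsilon n)$. Hence $1-e^{-\tilde u}=m^{-h_0+o(1)}$ and $e^{-\tilde u}=m^{-o(1)}$.

In both cases, (9) gives

$$\theta(\tilde u)=qB+(z+o(1))w,\qquad\beta_p(\tilde u)=m^{-((a+z)_+)^2+o(1)}.\tag{10}$$

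**Part 1.** The lower bound follows from Theorem 1, (10), and $\mathrm{mem}\ge1$.

For the upper bound, Theorem 2 and (10) show that the records of single items take at most $m^{1-((a+z)_+)^2+o(1)}$ bits in expectation. An itemset of size $k\ge2$ has support at most $\sigma^k$. For large $m$ it needs a count of at least $\sigma B/2$ to be admitted. By Lemma 1(2), this has probability at most

$$(2e\sigma^{k-1})^{\sigma B/2}\le e^{-(k-1)\sigma B/2}.$$

The expected number of bits used by all such itemsets is therefore at most

$$O(n\log m)\sum_{k\ge2}k\,m^ke^{-(k-1)\sigma B/2}=o(1),$$

because $\sigma B/\ln m\to\infty$.

**Part 2.** By (2), the first cutpoint is at most $pB+(a-\sqrt{s+h}+o(1))w$. By (9), a given item reaches it in the newest batch with probability at least $m^{-((a-\sqrt{s+h})_+)^2-o(1)}$.

The probability that some batch of the window has no transaction containing $j$ without $j'$, for some pair $j\ne j'$, is at most $nm^2(1-p(1-p))^B$. This is smaller than every fixed negative power of $m$. Outside this event, every singleton is closed in every batch of the window and in every union of these batches. Summing over the $m$ items proves the claim.

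**Part 3.** Run the miner of Section 3.2 with $\lfloor n/2\rfloor$ in place of $K'$. Change Step 3 so that it outputs $X$ when $X$ has a record with $k\ge n/2$ and $y'\ge\sigma Bk$.

Consider a stationary window and an itemset of support at least $q$ or at most $(1-\varepsilon)\sigma$. By Lemma 1, the probability that its count in the last $k$ batches is on the wrong side of $\sigma Bk$, for some $n/2\le k<n$, is at most

$$n\exp(-\Omega(\varepsilon^2\sigma W))=o(\delta).$$

This bounds the probability of a false positive, including one reported through a superset. As in Appendix B, an itemset of support at least $q$ lacks a record of age at least $n/2$ with probability at most $2\delta/3$. So the miner is complete for large $m$. Equation (10) now holds with $z=\sqrt h$, and the memory calculation of Part 1 applies unchanged. ∎
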